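# What Does the Linear Programming Model for Near-Separable NMF Count? A Sharp Restricted Invertibility Theorem for Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming (LP) model of Gillis and Luce for near-separable nonnegative matrix factorization (NMF) takes an error tolerance as input, and its optimal value is used to detect the factorization rank. The guarantees for this procedure assume that the data has a well-conditioned basis. We ask what the optimal value means for an arbitrary nonnegative matrix. We prove that if the LP with tolerance $\delta$ has optimal value $\tau$, then there are at least $\tau/(2(1+\delta))$ columns, each at distance more than $\delta$ from the cone generated by the others. They can be extracted from the dual LP in polynomial time. The bound does not depend on the dimensions or the rank. The distance $\delta$ cannot be increased, and the factor two is optimal as $\delta\to0$. The result extends to unnormalized data and to arbitrary norms. As a consequence, if no $r+1$ points of a finite set are $\delta$-robustly in convex position, then the convex hull of $O(r\log (2r/\eta))$ of them approximates the set up to $(2+\eta)\delta$. Over all norms, this constant two is optimal as well.

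**Keywords.** Nonnegative matrix factorization, separability, linear programming, rank detection, restricted invertibility, concentration of measure.

## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a matrix $M\in\mathbb R^{m\times n}_+$ by a product $WH$ of nonnegative matrices with a small inner dimension $r$. The matrix $M$ is *separable* if an exact factorization exists in which $W$ consists of $r$ columns of $M$. These columns can then be found in polynomial time, even under small perturbations [1]. The admissible noise depends on the conditioning of $W$, which is the smallest distance between a column of $W$ and the cone generated by the other columns.

Gillis and Luce [11] introduced a linear programming (LP) model that does not need $r$ as an input. Given an error tolerance, it assigns a weight to each column, and the total weight estimates $r$. When a well-conditioned $W$ exists and the noise is small, this estimate is correct.

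However, the LP is feasible for every input, so it always reports a number. A user does not know beforehand whether the data has a well-conditioned basis. Conceivably, a large value could be a sum of many small weights on nearly redundant columns, with no large well-conditioned set behind it. We therefore consider the following question:

> (Conic restricted invertibility) *Suppose that the LP with tolerance $\delta$ has optimal value $\tau$ on an arbitrary nonnegative matrix. Must the matrix have about $\tau$ columns, each at distance more than $\delta$ from the cone generated by the others?*

**Notation.** We write $M_j=M(:,j)$, $t_+=\max(t,0)$, $e$ for the all-ones vector, and $e_i$ for the $i$th unit vector. The matrix norm $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column. A matrix is *normalized* if it is nonnegative and each column sums to one. For an index set $\mathcal K$, let
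$$
d(j,\mathcal K)=\min_{h\ge0}\|M_j-M(:,\mathcal K)h\|_1,\qquad
\kappa(\mathcal K)=\min_{k\in\mathcal K}d(k,\mathcal K\setminus\{k\}),
$$
with $d(j,\emptyset)=\|M_j\|_1$. In the terminology of [10, 11], the matrix $M(:,\mathcal K)$ is $\kappa(\mathcal K)$-*robustly conical*. For $0<\delta<1$, we set
$$
\alpha(\delta)=\max\{|\mathcal K| : \kappa(\mathcal K)>\delta\}.
$$

### 1.1 The LP Model and Earlier Work

For a normalized matrix $M$ and a vector $p$ with positive entries, the model of [11] is
$$
\begin{aligned}
\tau_p(\delta)=\min_{X\in\mathbb R^{n\times n}_+}\ \ &p^T\operatorname{diag}(X)\\
\text{such that }\ &\|M-MX\|_1\le\delta,\\
&X(i,j)\le X(i,i)\le1\ \text{ for all } i,j.
\end{aligned}\tag{1}
$$
In [11], the tolerance $\delta$ is written $\rho\epsilon$, where $\epsilon$ is the noise level. We write $\tau(\delta)$ when $p=e$. In the presence of duplicate columns, the rank is estimated there by $\lceil\tau(2\epsilon)\rceil$.

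The model derives from Hottopixx [3], which has the additional constraint $\operatorname{tr}(X)=r$. The analyses of these models [3, 10, 11], and of Mizutani's variant [16], all assume a near-separable input whose noise is small compared with the conditioning. The pruning method of Bhattacharyya, Kannan and Kumar [2] likewise assumes that a well-separated subset exists. Our aim is to deduce the existence of such a subset from the value of (1).

Three other lines of work are close to our question.

- *Restricted invertibility.* The theorem of Bourgain and Tzafriri [5] extracts well-conditioned columns from a matrix of large stable rank. In the form due to Spielman and Srivastava [18], a proportion $(1-t)^2$ of the stable rank can be kept, with smallest singular value at least $t\|M\|_F/\sqrt n$; see also [17]. These results produce linearly independent columns, hence at most $\operatorname{rank}(M)$ of them. The value of (1) can be arbitrarily large for matrices of rank three.

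- *Approximate convex hulls.* In the Euclidean plane, Li and Milenkovic [15] and Guibas, Salesin and Stolfi [12] construct approximate hulls that stay convex when their vertices are perturbed. In higher dimensions, Blum, Har-Peled and Raichel [4] approximate a hull by hitting its caps, and Huang and Slomka [14] study fractional approximations similar to (1). Neither paper addresses the conditioning of the selected points.

- *Directed graphs.* Harutyunyan, Le, Newman and Thomassé [13] prove that the fractional domination number of a digraph is at most twice its independence number, and that this is sharp. The greedy step of our algorithm is a weighted form of this inequality.

### 1.2 Contribution and Outline of the Paper

We answer the question with the optimal constant.

- Every normalized matrix satisfies $\tau(\delta)\le2(1+\delta)\alpha(\delta)$, and the columns witnessing this can be computed in polynomial time; see Theorem 1. To our knowledge, this is the first conditioning guarantee for (1) that makes no assumption on the data.

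- The conditioning level and the factor two are both optimal; see Theorem 2. Showing this for the factor two is the main technical step, because the extremal digraphs do not directly give extremal matrices.

- The result holds without column normalization and in every norm. A small change to the model removes the factor two altogether; see Section 3.

- The weights can be converted into actual columns that fit the data, at an accuracy that is optimal over all norms; see Section 4.

The paper is theoretical and contains no numerical experiments.

## 2 Extracting a Robustly Conical Submatrix

We work with the dual of (1). Its variables are vectors $u_1,\dots,u_n\in\mathbb R^m$. Define the *gain* $w_j$ of column $j$ and the *load* $\ell_i$ of column $i$ by
$$
w_j=u_j^TM_j-\delta\|u_j\|_\infty,\qquad
\ell_i=u_i^TM_i+\sum_{j\ne i}(u_j^TM_i)_+ .
$$
The dual problem, which can be written as an LP of polynomial size, is
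$$
\max_{u_1,\dots,u_n}\ \sum_j w_j-\sum_i(\ell_i-p(i))_+ .\tag{2}
$$
The vector $u_j$ certifies that column $j$ is far from the cone of all columns on which $u_j$ is small. We record the other columns as out-neighbors of $j$ in a digraph, and look for a set that contains no arc.

**Algorithm 1: Extracting robustly conical columns from the dual LP**

*Input:* A normalized matrix $M$, a tolerance $0<\delta<1$, and a positive vector $p$.

*Output:* An index set $\mathcal K$.

1. Keep one column for each extreme ray of $\operatorname{cone}(M)$, and discard the other columns.
2. Compute an optimal solution of (2) for the remaining columns. Set $\mathcal J=\{j:w_j>0\}$ and $\mathcal K=\emptyset$.
3. For distinct $i,j\in\mathcal J$, draw an arc $j\to i$ if $(1+\delta)\,u_j^TM_i\ge w_j$.
4. While $\mathcal J\neq\emptyset$, choose $i\in\mathcal J$ such that
$$\sum_{j\in\mathcal J,\ i\to j}w_j\ \le\sum_{j\in\mathcal J,\ j\to i}w_j .$$
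Add $i$ to $\mathcal K$. Remove $i$, its in-neighbors and its out-neighbors from $\mathcal J$.

**Theorem 1.** *For every normalized matrix $M$, every positive $p$ and every $0<\delta<1$, Algorithm 1 returns in polynomial time a set $\mathcal K$ of columns generating extreme rays of $\operatorname{cone}(M)$, with*
$$
\kappa(\mathcal K)>\delta\qquad\text{and}\qquad\sum_{k\in\mathcal K}p(k)\ \ge\ \frac{\tau_p(\delta)}{2(1+\delta)} .
$$
*In particular, $\tau(\delta)\le2(1+\delta)\,\alpha(\delta)$.*

*Proof.* See Appendix A. ∎

For example, suppose that $M$ is exactly separable, with an arbitrarily ill-conditioned $W$. Then the algorithm with $p=e$ selects at least $\tau(\delta)/(2(1+\delta))$ columns of $W$ whose conditioning exceeds $\delta$.

Because $p$ is arbitrary, the theorem also describes the feasible set of (1).

**Corollary 1.** *There are a feasible solution $X$ of (1) and a random set $\mathcal K$, always satisfying $\kappa(\mathcal K)>\delta$, such that $X(i,i)\le2(1+\delta)\,\mathbb P(i\in\mathcal K)$ for all $i$.*

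*Proof.* See Appendix A. ∎

**Remark 1 (Infeasibility of Hottopixx).** The constraints of (1) are convex and are satisfied by $X=I_n$. Hence Hottopixx with tolerance $\delta$ and rank $r\le n$ is feasible if and only if $\tau(\delta)\le r$. Whenever it is infeasible, Algorithm 1 with $p=e$ finds more than $r/(2(1+\delta))$ columns with conditioning above $\delta$.

**Example 1 (There is no reverse inequality).** Let $M$ consist of $I_r$ and the middle points $(e_a+e_b)/2$ for $a<b$. Then $\tau(\delta)\le r$. The vector $2e_a+2e_b-e$ has inner product one with $(e_a+e_b)/2$, and at most zero with the other middle points. Therefore $\alpha(\delta)\ge\binom r2$ for all $\delta<1$.

### 2.1 Tightness

Neither conclusion of Theorem 1 can be improved, apart from the factor $1+\delta$.

**Theorem 2.**

*(a) For all $0<\delta<\delta'<1$ and all $n$, some normalized matrix with $n$ columns satisfies $\tau(\delta)\ge n(1-\delta/\delta')$ and $\alpha(\delta')=1$.*

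*(b) For every $\eta>0$ there is $\delta_0>0$ such that, for every $0<\delta\le\delta_0$, some normalized matrix satisfies*
$$
\tau(\lambda\delta)\ \ge\ (4-2\lambda-\eta)\,\alpha(\delta)\qquad\text{for all }1\le\lambda\le\tfrac32 .
$$
*In particular, $\tau(\delta)\ge(2-\eta)\alpha(\delta)$.*

*Proof.* See Appendix B. ∎

The construction for (b) starts from a *tournament*, a digraph with exactly one arc between any two vertices. We build a cluster of columns indexed by the vertices. For each arc $x\to y$, column $x$ is within $\delta$ of a combination of column $y$ and some auxiliary columns. The LP must spend a weight close to two on the cluster. If the auxiliary columns are selected, a robustly conical set can take only one column from the cluster.

The difficulty is that a submatrix may omit the auxiliary columns and take the entire cluster. To prevent this, we let the clusters serve as each other's auxiliary columns, and we place them in a product space of large dimension. By concentration of measure, any set that meets a non-negligible share of the clusters supplies the auxiliary directions for almost all of them.

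## 3 Variants of the Model

### 3.1 Unnormalized Data and Relaxed Coupling

For tolerances $\delta_1,\dots,\delta_n>0$ and a parameter $\theta\ge1$, consider
$$
\begin{aligned}
\min_{X\in\mathbb R_+^{n\times n}}\ \ &p^T\operatorname{diag}(X)\\
\text{such that }\ &\|M_j-MX(:,j)\|_1\le\delta_j\ \text{ for all }j,\\
&X(i,i)\le1,\quad X(i,j)\le\theta X(i,i)\ \text{ for all }i\ne j.
\end{aligned}\tag{3}
$$
We adapt Algorithm 1 as follows. Step 1 is omitted, $\delta$ is replaced by $\delta_j$ in $w_j$ and in the test for $j\to i$, and the load becomes
$$\ell_i=u_i^TM_i+\theta\sum_{j\neq i}(u_j^TM_i)_+ .$$

**Theorem 3.** *Let $M$ be normalized, let $\tau^*$ be the optimal value of (3), and let $\bar\delta=\min(1,\max_j\delta_j)$. The adapted algorithm returns a set $\mathcal K$ such that $d(k,\mathcal K\setminus\{k\})>\delta_k$ for all $k\in\mathcal K$, and*
$$
\sum_{k\in\mathcal K}p(k)\ \ge\ \min\Big(1,\frac{\theta}{2(1+\bar\delta)}\Big)\,\tau^* .
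$$

*Proof.* See Appendix A. ∎

**Remark 2 (Absolute error).** Section 4 of [11] gives an LP for an unnormalized matrix $M_o\ge0$ with absolute tolerance $\delta$. If $M_o$ has no zero column, the change of variables given there turns this LP into (3), with $\theta=1$ and $\delta_j=\delta/\|M_o(:,j)\|_1$. For $p=e$, we obtain at least $\tau^*/4$ columns of $M_o$, each at absolute distance more than $\delta$ from the cone of the others. This holds however much the column norms vary.

**Remark 3 (A model that never overcounts).** Take $p=e$, $\delta_j=\delta$ and $\theta=2(1+\delta)$. Then $\tau^*\le\alpha(\delta)$, with no loss in either size or conditioning. More generally, the proportion $\min(1,\theta/2)$ is optimal for every fixed $\theta$ as $\delta\to0$; see the end of Appendix B.

### 3.2 Other Norms

Let $\|\cdot\|$ be any norm on $\mathbb R^m$, and let $M$ be any real matrix. In this setting we use convex hulls instead of cones. Let $\hat\tau(\delta)$ be the minimum of $\operatorname{tr}(X)$ subject to
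$$
\|M_j-MX(:,j)\|\le\delta,\qquad e^TX(:,j)=1,\qquad0\le X(i,j)\le X(i,i)\qquad\text{for all }i,j.\tag{4}
$$
Let $\hat\alpha(\delta)$ be the largest number of columns such that each is at distance more than $\delta$ from the convex hull of the others. A single column always qualifies.

**Theorem 4.** *For every norm and every $\delta>0$, we have $\hat\tau(\delta)\le2\hat\alpha(\delta)$. The constant two is optimal, already for the Euclidean norm.*

*Proof.* See Appendix C. ∎

## 4 Selecting Columns That Fit the Data

Theorem 4 says that a matrix with no large well-conditioned submatrix has a small fractional basis. We now turn this into a statement about actual columns.

**Theorem 5.**

*(a) In any norm, suppose that $\hat\alpha(\delta)\le r$, and let $0<\eta<1$. Then there are at most $2r\lceil\log_2(2r/\eta)\rceil$ columns whose convex hull is within distance $2\delta/(1-\eta)$ of every column.*

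*(b) For every $\lambda<2$ there are $r$ and $\delta$ with the following property in the $\ell_\infty$ norm. For every $N$, some nonnegative matrix has $\hat\alpha(\delta)\le r$, but no $N$ of its columns have a convex hull within distance $\lambda\delta$ of every column.*

*Proof.* See Appendix C. ∎

Thus two is the exact threshold above which the number of columns can be bounded in terms of $\hat\alpha(\delta)$ alone, for all norms at once.

**Remark 4 (Cones).** For a normalized matrix with $\alpha(\delta)\le r$, the same proof gives at most $2r\lceil\log_2(4r/\eta)\rceil$ columns whose cone is within $\ell_1$ distance $(2+\delta)\delta/(1-\eta)$ of every column. We do not claim that the constant two is optimal in this particular norm.

## 5 Conclusion and Further Work

On every nonnegative input, essentially half of the value reported by the LP of Gillis and Luce is accounted for by columns that are robustly conical at the same tolerance. No larger share can be guaranteed. We leave three questions open.

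- Is $\tau(3\delta/2)\le(1+o(1))\alpha(\delta)$ as $\delta\to0$, uniformly over all matrices? Since $\tau$ is convex in $\delta$, this would show that the factor $4-2\lambda$ in Theorem 2 is exact for all $1\le\lambda\le3/2$. We have proved this only for $\lambda=1$.

- The matrices of Theorem 2(b) are very large. What is the optimal constant when the rank is fixed?

- Is the logarithm in Theorem 5(a) necessary when the accuracy is close to $2\delta$?

## Appendix A: Proofs of Theorems 1 and 3

We use the gains, loads and arcs of Section 3.1. The first lemma derives the dual and shows that columns with positive gain are never overloaded.

**Lemma 1.** *The maximum in (2) is attained and equals $\tau^*$. At every maximizer, $w_i>0$ implies $\ell_i\le p(i)$.*

*Proof.* The constraint $\|M_j-MX(:,j)\|_1\le\delta_j$ holds if and only if
$$u_j^T(M_j-MX(:,j))\le\delta_j\|u_j\|_\infty\quad\text{for all }u_j .$$
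Dualizing these constraints gives the Lagrangian
$$
\sum_jw_j+\sum_i\Big(p(i)X(i,i)-\sum_jX(i,j)\,u_j^TM_i\Big).
$$
We minimize it row by row under the remaining constraints. If $X(i,i)=t\in[0,1]$, the best choice of the off-diagonal entries gives row $i$ the value $t(p(i)-\ell_i)$. The minimum over $t$ is $-(\ell_i-p(i))_+$. The problem is polyhedral and $X=I_n$ is feasible, so LP duality gives the first claim.

Suppose that $w_i>0$ and $\ell_i>p(i)$. Then $u_i\ne0$ and $u_i^TM_i>0$. Replace $u_i$ by $(1-t)u_i$ for a small $t>0$. The gain $w_i$ decreases by $tw_i$. The penalty $(\ell_i-p(i))_+$ decreases by $t\,u_i^TM_i$, and no other load increases. The objective therefore increases by at least $t\delta_i\|u_i\|_\infty>0$, a contradiction. ∎

For $j\in\mathcal J$, we have $0<w_j\le(1-\delta_j)\|u_j\|_\infty$. Hence $\delta_j<1$, and so $\delta_j\le\bar\delta$.

**Lemma 2.** *If $\mathcal K\subseteq\mathcal J$ contains no arc, then $d(k,\mathcal K\setminus\{k\})>\delta_k$ for all $k\in\mathcal K$.*

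*Proof.* Otherwise, $\|M_k-Mh\|_1\le\delta_k$ for some $h\ge0$ supported on $\mathcal K\setminus\{k\}$. Then
$$
\sum_ih(i)=\|Mh\|_1\le1+\delta_k,\qquad
u_k^TMh\ge u_k^TM_k-\delta_k\|u_k\|_\infty=w_k>0 .
$$
Some $i$ in the support of $h$ therefore satisfies $u_k^TM_i\ge w_k/(1+\delta_k)$. This gives an arc $k\to i$ inside $\mathcal K$. ∎

**Proof of Theorem 3.** At any iteration of Step 4, let $\operatorname{in}(i)$ and $\operatorname{out}(i)$ be the total gains of the remaining in-neighbors and out-neighbors of $i$. The sums $\sum_iw_i\operatorname{in}(i)$ and $\sum_iw_i\operatorname{out}(i)$ are equal, since both add up $w_iw_j$ over the remaining arcs. Hence some $i$ has $\operatorname{out}(i)\le\operatorname{in}(i)$, and the algorithm is well defined. Its output contains no arc, so Lemma 2 gives the conditioning.

When $i$ is selected, the total gain removed is at most
$$
w_i+2\operatorname{in}(i)
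\le u_i^TM_i+2(1+\bar\delta)\sum_{j\ne i}(u_j^TM_i)_+
\le\max\Big(1,\frac{2(1+\bar\delta)}\theta\Big)\,\ell_i .
$$
By Lemma 1, we have $\ell_i\le p(i)$, and the initial total gain of $\mathcal J$ is at least $\tau^*$. Summing over the iterations proves the theorem. ∎

**Proof of Theorem 1.** Let $\mathcal V$ be the set of columns kept in Step 1. It can be found by solving at most $n$ LPs. By Theorem 3, it suffices to show that the value of (1) for $M$ is at most its value for $M(:,\mathcal V)$.

Let $Y$ be feasible for $M(:,\mathcal V)$. For $j\notin\mathcal V$, write $M_j=M(:,\mathcal V)h_j$ with $h_j\ge0$. Normalization gives $e^Th_j=1$. Set $X(\mathcal V,\mathcal V)=Y$ and $X(\mathcal V,j)=Yh_j$, and let all other rows of $X$ be zero. By convexity, $X$ is feasible for $M$, and it has the same objective value as $Y$. ∎

**Proof of Corollary 1.** Consider the vectors $\operatorname{diag}(X)-2(1+\delta)z$, where $X$ is feasible and $z$ is a convex combination of indicator vectors of sets with $\kappa(\mathcal K)>\delta$. They form a compact convex set. By Theorem 1, the minimum of $p^Tv$ over this set is nonpositive for every $p>0$, and hence for every $p\ge0$ by continuity. By the separation theorem, the set meets the nonpositive orthant. ∎

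## Appendix B: Proof of Theorem 2

**Proof of Theorem 2(a).** We use a matrix from [10, 11], namely
$$
M=\begin{pmatrix}\frac{\delta'}2I_n\\[2pt](1-\frac{\delta'}2)e^T\end{pmatrix}.
$$
Any two columns are at distance $\delta'$, so $\alpha(\delta')=1$. Fix $j$. Let $u$ have entry $1$ in position $j$, entry $-1$ in the other positions up to $n$, and last entry $\delta'/(2-\delta')$. Then $\|u\|_\infty=1$, $u^TM_j=\delta'$, and $u^TM_i=0$ for $i\ne j$. Every feasible $X$ therefore satisfies $\delta'(1-X(j,j))\le\delta$. Summing over $j$ gives the result. ∎

For part (b), we construct a Euclidean point set and then transfer it to the unit simplex. We use two published results.

- *Talagrand's convex distance inequality* [19, Theorem 4.1.1]. Let $\mu$ be a product probability measure on a finite product set. For a nonempty subset $Z$ and a point $b$, let
$$
d_T(b,Z)=\min_\nu\Big(\sum_l\nu\{b'\in Z:b'_l\ne b_l\}^2\Big)^{1/2},
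$$
where $\nu$ ranges over probability measures on $Z$. Then $\mu(Z)\,\mu\{b:d_T(b,Z)\ge s\}\le \exp(-s^2/4)$ for all $s\ge0$.

- *Almost isometric embedding into $\ell_1$* [9]. For every dimension $D$ and every $\zeta>0$, there are $m$ and a linear map $\Phi:\mathbb R^D\to\mathbb R^m$ such that $\|v\|_2/(1+\zeta)\le\|\Phi v\|_1\le\|v\|_2$ for all $v$.

**The construction.** Fix $0<\zeta\le1/20$ and an odd integer $q\ge1/\zeta$. Define a tournament on $\{1,\dots,q\}$ by letting $x\to y$ when $y-x\in\{1,\dots,(q-1)/2\}$ modulo $q$. Every vertex has $(q-1)/2$ in-neighbors.

Let the alphabet $\Sigma$ consist of the symbol $0$ and one symbol $xy$ for each arc $x\to y$. Choose, in this order, $R$, $\Lambda$, $s>0$ and integers $L,N$ such that
$$
R=2\sqrt{\tfrac{q+1}\zeta},\quad
\Lambda=\tfrac{8R}\zeta,\quad
2q\exp(-s^2/4)\le\tfrac\zeta{q^3},\quad
L\ge\Big(\tfrac{6Rs}\zeta\Big)^2,\quad
N\ge\tfrac{|\Sigma|^Lq^6}{\zeta^2}.
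$$
To each symbol associate a vector in $\mathbb R^{q+1}$:
$$z_0=0,\qquad z_{xy}=(R(e_x-e_y),\,1).$$
These vectors are at mutual Euclidean distance at most $3R$.

A *word* is an element $a\in\Sigma^{NL}$, divided into $N$ blocks of length $L$. Let $\mu$ be the uniform measure on words, and set
$$z(a)=L^{-1/2}(z_{a_1},\dots,z_{a_{NL}}).$$

A *cluster* is a pair $c=(a,t)$ such that block $t$ of $a$ consists of zeros. Let $\mathcal C$ be the set of clusters. For an arc $x\to y$, let $c^{xy}$ be the word obtained from $a$ by filling block $t$ with the symbol $xy$.

Let $v(t,x)$ be the vector equal to $L^{-1/2}(Re_x,0)$ at each position of block $t$, and zero elsewhere. Define $\xi_t$ in the same way from $L^{-1/2}(0,1)$. Then $\|v(t,x)\|_2=R$, $\|\xi_t\|_2=1$, and
$$
z(c^{xy})-z(a)=v(t,x)-v(t,y)+\xi_t .\tag{5}
$$

Finally, append one new coordinate for each cluster, with unit vector $e_c$. For $c=(a,t)$ and $1\le x\le q$, define
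$$
P(c,x)=\Lambda z(a)+S(c,x),\qquad S(c,x)=v(t,x)+Re_c .
$$
Note that $\|S(c,x)\|_2\le2R$.

The next lemma shows that the words attached to a random cluster are almost uniform.

**Lemma 3.** *Let $c=(a,t)$ be uniform in $\mathcal C$, and fix an arc $x\to y$. For every set $Z$ of words, both $\mathbb P(a\in Z)$ and $\mathbb P(c^{xy}\in Z)$ are at most $\mu(Z)+\zeta/q^3$.*

*Proof.* Let $\pi=|\Sigma|^{-L}$. The law of $a$ has density $B/(N\pi)$ with respect to $\mu$, where $B$ counts the all-zero blocks of a word. The map $c\mapsto(c^{xy},t)$ is a bijection onto the pairs consisting of a word and one of its blocks filled with $xy$. Hence $c^{xy}$ has a density of the same form, with $B$ now counting those blocks.

In both cases, $B$ is binomial with parameters $N$ and $\pi$ under $\mu$. Therefore
$$\mathbb E_\mu\,|B/(N\pi)-1|\le(N\pi)^{-1/2}\le\zeta/q^3 .\qquad∎$$

We can now bound the size of a well-separated subset.

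**Lemma 4.** *Let $\mathcal K$ be a set of points $P(c,x)$, each at Euclidean distance more than $1+\zeta$ from the convex hull of the others. Then $|\mathcal K|\le(1+\zeta)|\mathcal C|$.*

*Proof.* Let $Z$ be the set of words $a$ for which some cluster $(a,t)$ has a point in $\mathcal K$.

If $\mu(Z)\le1/(2q)$, then by Lemma 3 at most a fraction $1/q$ of the clusters meet $\mathcal K$. Each cluster has $q$ points, so $|\mathcal K|\le|\mathcal C|$.

Suppose that $\mu(Z)>1/(2q)$. Talagrand's inequality gives $\mu\{b:d_T(b,Z)\ge s\}\le\zeta/q^3$. Call a cluster $c$ *good* if $d_T(c^{xy},Z)<s$ for every arc $x\to y$. By Lemma 3 and a union bound, the fraction of clusters that are not good is at most
$$\binom q2\frac{2\zeta}{q^3}\le\frac\zeta q .$$
These clusters contain at most $\zeta|\mathcal C|$ points. It remains to show that a good cluster has at most one point in $\mathcal K$.

Assume that $c=(a,t)$ is good and that $P(c,x),P(c,y)\in\mathcal K$ with $x\ne y$. We may assume $x\to y$. Let $\nu$ attain the minimum defining $d_T(c^{xy},Z)$, and put $\bar z=\sum_{b\in Z}\nu(b)z(b)$. Since the vectors attached to the symbols are at mutual distance at most $3R$,
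$$
\|\bar z-z(c^{xy})\|_2\le3RL^{-1/2}\,d_T(c^{xy},Z)\le\zeta/2 .
$$

For each $b\in Z$, choose a point of $\mathcal K$ in a cluster with word $b$. For $b=a$, choose $P(c,y)$. None of the chosen points is $P(c,x)$. Their average under $\nu$ has the form $\bar P=\Lambda\bar z+\bar S$, with $\|\bar S\|_2\le2R$. The point
$$Q=(1-\Lambda^{-1})P(c,y)+\Lambda^{-1}\bar P$$
lies in the convex hull of $\mathcal K\setminus\{P(c,x)\}$. By (5),
$$
\begin{aligned}
Q-P(c,x)&=v(t,y)-v(t,x)+\bar z-z(a)+\Lambda^{-1}(\bar S-S(c,y))\\
&=\xi_t+\big(\bar z-z(c^{xy})\big)+\Lambda^{-1}(\bar S-S(c,y)).
\end{aligned}
$$
Its norm is at most $1+\zeta/2+4R/\Lambda=1+\zeta$, a contradiction. ∎

The last lemma provides the functionals that bound the LP from below. Define $V_x\in\mathbb R^q$ by
$$V_x(x)=2,\qquad V_x(y)=1\ \text{ if }x\to y,\qquad V_x(y)=0\ \text{ if }y\to x.$$

**Lemma 5.** *For every cluster $c$ and vertex $x$, there is a vector $g$ with $\|g\|_2\le1+\zeta$ such that, for all $y$,*
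$$
g^TP(c,y)-2=V_x(y),\qquad g^TP(c',y)-2\le0\quad\text{for all }c'\ne c .
$$

*Proof.* Write $c=(a,t)$. Let $g$ equal $L^{-1/2}(V_x/R,-1)$ at each position of block $t$, equal $2/R$ in the coordinate of $c$, and be zero elsewhere. Then
$$\|g\|_2^2\le1+(4q+4)/R^2=1+\zeta.$$

For every arc $y\to y'$, we have $V_x(y)-V_x(y')\le1$. Indeed, a difference of two would require both $y=x$ and $y'\to x$, which is impossible in a tournament. It follows that $g^Tz(b)\le0$ for every word $b$. Moreover, $g^Tz(a)=0$, since block $t$ of $a$ is zero.

Next, $g^Tv(t',y)$ equals $V_x(y)\le2$ if $t'=t$, and zero otherwise. Finally, $g^T(Re_{c'})$ equals two if $c'=c$, and zero otherwise. Adding the three contributions proves the claim. ∎

**Proof of Theorem 2(b).** Take $\Phi$ as above for the space containing the points $P(c,x)$. After replacing $\Phi$ by $\frac12\binom{\Phi}{-\Phi}$, we have $e^T\Phi=0$. Let $m$ be the number of rows, let $\sigma=\delta/(1+\zeta)$, and define the columns
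$$
M_{(c,x)}=\frac em+\sigma\,\Phi P(c,x).
$$
For all sufficiently small $\delta$, the matrix $M$ is normalized and $2\sigma\le\zeta$.

The $\ell_1$ distance from a column to the cone of other columns is at most $\sigma$ times the Euclidean distance from the corresponding point to the corresponding convex hull. Lemma 4 therefore gives
$$
\alpha(\delta)\le(1+\zeta)|\mathcal C|.\tag{6}
$$

Fix $(c,x)$, and let $g$ be given by Lemma 5. By the Hahn–Banach theorem, there is $f\in\mathbb R^m$ with $f^T\Phi=g^T$ and $\|f\|_\infty\le(1+\zeta)^2$. Write $f=(f_1,f_2)$ according to the two halves of $\Phi$. Replacing $f$ by $\frac12(f_1-f_2,f_2-f_1)$ preserves both properties and ensures $f^Te=0$. The vector $u=f-2\sigma e$ then satisfies
$$
\|u\|_\infty\le(1+\zeta)^3,\qquad u^TM_{(c',y)}=\sigma\big(g^TP(c',y)-2\big).
$$

Let $X$ be feasible for (1) with tolerance $\lambda\delta$, and let $X_{c,y}$ be its diagonal entry for $(c,y)$. We apply $u$ to the residual of column $(c,x)$, and use Lemma 5 together with $0\le X(i,j)\le X(i,i)$:
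$$
2\sigma-\lambda\delta(1+\zeta)^3\ \le\ u^TMX(:,(c,x))\ \le\ \sigma\sum_yV_x(y)X_{c,y}.\tag{7}
$$
Now divide by $\sigma$ and sum over $x$. Since $\sum_xV_x(y)=(q+3)/2$ for every $y$, we obtain
$$
\sum_yX_{c,y}\ \ge\ \frac{2q}{q+3}\big(2-\lambda(1+\zeta)^4\big).
$$
The right-hand side is positive for $\lambda\le3/2$. Summing over the clusters and using (6) gives
$$
\frac{\tau(\lambda\delta)}{\alpha(\delta)}\ \ge\ \frac{2q}{q+3}\cdot\frac{2-\lambda(1+\zeta)^4}{1+\zeta}.
$$
As $\zeta\to0$, this bound tends to $4-2\lambda$, uniformly on $[1,3/2]$. ∎

For the model (3), the right-hand side of (7) is multiplied by $\theta$. Its optimal value on the same matrices is therefore at least $(2-\eta)\alpha(\delta)/\theta$. On the other hand, $M=I_n$ has optimal value $n(1-\delta)$ and $\alpha(\delta)=n$. These two examples prove the optimality claim in Remark 3.

## Appendix C: Proofs of Theorems 4 and 5

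**Proof of Theorem 4.** We follow Appendix A, using affine functions $u_j(v)=f_j^Tv+b_j$. Here $b_j$ is the multiplier of the constraint $e^TX(:,j)=1$. With $\|\cdot\|_*$ denoting the dual norm, set
$$
w_j=u_j(M_j)-\delta\|f_j\|_*,\qquad
\ell_i=u_i(M_i)+\sum_{j\ne i}(u_j(M_i))_+ .
$$
The dual of (4) maximizes $\sum_jw_j$ subject to $\ell_i\le1$ for all $i$. The matrix $X=I_n$ satisfies the norm constraints strictly, and the other constraints are linear. Hence strong duality holds and the dual optimum is attained.

On $\mathcal J=\{j:w_j>0\}$, draw an arc $j\to i$ when $i\neq j$ and $u_j(M_i)\ge w_j$. If $M_j$ is within $\delta$ of a convex combination of other columns of $\mathcal J$, then $u_j$ is at least $w_j$ on that combination, and hence on one of those columns. A set containing no arc thus has at most $\hat\alpha(\delta)$ elements.

Each greedy step removes a total gain of at most $w_i+2\operatorname{in}(i)\le2\ell_i\le2$. Therefore $\hat\tau(\delta)\le2\hat\alpha(\delta)$.

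For optimality, take the points $P(c,x)$ of Appendix B as columns, with the Euclidean norm and $\delta=1+\zeta$. Lemma 4 gives $\hat\alpha(\delta)\le(1+\zeta)|\mathcal C|$. Applying the affine functions of Lemma 5 as in (7) gives
$$
\hat\tau(\delta)\ge\frac{2q}{q+3}\big(2-(1+\zeta)^2\big)|\mathcal C|.
$$
The ratio of these bounds tends to two as $\zeta\to0$. ∎

The next lemma uses the leave-one-out argument familiar from Efron [7] and Clarkson [6].

**Lemma 6.** *Suppose that $\hat\alpha(\delta)\le r$. For any nonnegative weights on the columns, not all zero, there is a nonempty set of at most $2r$ columns such that the columns at distance more than $\delta$ from its convex hull carry at most half of the total weight.*

*Proof.* Draw $2r$ columns independently, with probabilities proportional to the weights. Call a draw *exceptional* if it is at distance more than $\delta$ from the convex hull of the other draws. The exceptional draws are distinct, and each is at distance more than $\delta$ from the convex hull of the other exceptional draws. So there are at most $r$ of them.

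By symmetry, the last draw is exceptional with probability at most $1/2$. Some outcome of the first $2r-1$ draws therefore has the required property. ∎

**Proof of Theorem 5(a).** By Theorem 4, some $X$ satisfying (4) has $\operatorname{tr}(X)\le2r$. Give column $i$ the weight $X(i,i)$. Apply Lemma 6 repeatedly, each time keeping only the weights of the columns at distance more than $\delta$ from the hull of all columns chosen so far. Stop if no weight remains.

After at most $\lceil\log_2(2r/\eta)\rceil$ rounds, we have a set $\mathcal K$ of the stated size. The set $\mathcal U$ of columns at distance more than $\delta$ from its hull satisfies $\sum_{i\in\mathcal U}X(i,i)\le\eta$.

Let $E_j$ be the distance from $M_j$ to this hull, and let $E=\max_jE_j$. The distance to a convex set is a convex function, so
$$
E_j\le\delta+\sum_iX(i,j)E_i\le2\delta+E\sum_{i\in\mathcal U}X(i,i)\le2\delta+\eta E .
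$$
Hence $E\le2\delta/(1-\eta)$. ∎

For Remark 4, Theorem 1 gives $\operatorname{tr}(X)\le4r$, and the columns of $X$ sum to at most $1+\delta$. The last display then holds with $(2+\delta)\delta$ in place of $2\delta$.

**Proof of Theorem 5(b).** Choose an integer $s\ge1$ such that $\delta=1+1/s$ satisfies $\lambda\delta<2$, and let $r=2s$. By a theorem of Erdős [8], for every $N$ there is a tournament with more than $N$ vertices in which any $N$ vertices have a common out-neighbor. Define the square matrix $M$ by
$$M(k,k)=2,\qquad M(k,i)=1\ \text{ if }k\to i,\qquad M(k,i)=0\ \text{ if }i\to k.$$

Among any $2s+1$ vertices, some vertex $i$ has at least $s$ out-neighbors. Compare $M_i$ with the average of the columns of $s$ of these out-neighbors. In row $i$, the difference is one. In every other row, the entry of $M_i$ lies in $[0,1]$, and the entry of the average lies in $[0,1+1/s]$. The $\ell_\infty$ distance is thus at most $\delta$, which proves $\hat\alpha(\delta)\le2s$.

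Given any $N$ columns, let $v$ be a common out-neighbor of their indices. All these columns vanish in row $v$, while $M(v,v)=2$. Hence $M_v$ is at distance at least $2>\lambda\delta$ from their convex hull. ∎
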